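\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}_2}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Classification of Unbiased Normal-Deflection Losses:\\ Application to Torus-to-Torus Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biswas and Banerjee fit a torus-to-torus regression by drawing the responses on a ring torus and penalizing the angle between the observed and predicted normals. We ask for which surfaces, and which functions of this angle $\varphi$, the penalty is unbiased. For small elliptical errors and analytic losses of quadratic type, the answer is a converse of Gauss's mean value theorem. On a non-flat surface, the normal map must be meromorphic up to reflection, and the loss must be a multiple of $-\log\cos(\varphi/2)$ near zero. Consequently, no immersed torus in $\R^3$ makes the regression estimator consistent. At noise level $\sigma$ the limiting bias has order $\sigma^2$ or $\sigma^4$, the latter exactly when the normal map is harmonic. If the errors are only assumed symmetric, the one unbiased pair is the gnomonic map with the absolute deflection. We also give the bias on the ring torus explicitly, and construct a consistent deflection loss from elliptic functions.
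\end{abstract}

\section{Introduction}

A wind direction and a wave direction recorded together form a point on a torus. To predict such a pair from an earlier one, we need a regression curve and a measure of prediction error. For two Indian cyclones, \citet{BB} use a M\"obius regression curve and a loss with two components. The first is a squared error in each angle. The second penalizes the angle between the normals of a ring torus at the observed and predicted points. The method is semi-parametric, since the law of the angular error is left unspecified.

\medskip\noindent
\textbf{Challenges with a Geometric Loss:}
The error is added to the angles, while the second component is evaluated after mapping the angles to a sphere. A centered cloud of errors need not stay centered under this map. If it does not, the expected loss is minimized at a wrong parameter, and a larger sample does not help.

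\medskip\noindent
\textbf{Motivation:}
The ring torus is the analyst's choice. Any other surface parametrized by two angles has a normal map, and any function of the deflection gives a loss. This leaves infinitely many degrees of freedom with which to remove a bias. We therefore ask: \emph{on which torus, and with which function of the deflection, is the geometric loss unbiased?}

\medskip\noindent
\textbf{Our Contributions:}
\begin{itemize}
\item We classify the unbiased pairs of a normal map and a square-type loss under elliptical errors (Theorem~\ref{thm:class}). The classification is local. Its main step shows that a non-conformal harmonic map of rank two has a fourth-order bias for every such loss.
\item It follows that the $O(\sigma^4)$ error in the mean value theorem of \citet{GLM} is attained by \emph{every} harmonic map from a planar domain to the sphere that has rank two somewhere.
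\item We classify the unbiased pairs under symmetric errors, allowing any loss with a continuous positive derivative at small nonzero angles (Theorem~\ref{thm:sym}).
\item We prove that the regression estimator is inconsistent on every immersed torus, and find the best possible order of its bias (Theorem~\ref{thm:torus}). On the ring torus with wrapped normal errors, it is inconsistent for almost every true parameter, at all but finitely many noise levels.
\item We construct a deflection loss that is consistent for every elliptical error of a given shape and sufficiently small support (Theorem~\ref{thm:ell}).
\end{itemize}

Section~\ref{sec:geo} sets out the geometry, and Section~\ref{sec:lit} reviews earlier work. The classifications are proved in Section~\ref{sec:class} and applied to regression in Section~\ref{sec:est}. Section~\ref{sec:con} discusses their scope.

\section{Geometry of the Normal Map}\label{sec:geo}

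Let $\T=(\R/2\pi\mathbb Z)^2$. A smooth immersion $X:\T\to\R^3$ has a unit normal map $N:\T\to\Sp$. The \emph{deflection} between two points is $\varphi(y,a)=\cos^{-1}\langle N(y),N(a)\rangle$. We study losses of the form
\begin{equation}\label{eq:loss}
L(y,a)=\ell(y-a)+\rho(\varphi(y,a)).
\end{equation}
Here $\ell$ is Lipschitz, even, zero at the origin and positive elsewhere. It is also smooth near the origin, with a positive definite Hessian there.

The ring torus with radii $R>r$ has
\begin{equation}\label{eq:ring}
N(\phi,\theta)=(\cos\phi\cos\theta,\ \sin\phi\cos\theta,\ \sin\theta).
\end{equation}
The loss of \citet{BB} has $\ell(\psi_1,\psi_2)=A_T^{(0)}(\psi_1)+A_T^{(0)}(\psi_2)$ and $\rho=A_S^{(0)}$. Integrating the area elements of their parametrizations of the torus and the sphere gives
\begin{equation}\label{eq:BB}
A_T^{(0)}(\psi)=\frac{\psi\{\psi+(r/R)\sin\psi\}}{4\pi^2}\quad(|\psi|\le\pi),\qquad
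A_S^{(0)}(\varphi)=\frac{\varphi\sin\varphi}{4\pi}.
\end{equation}
If the vertical angle on the sphere is measured from the pole instead, $A_S^{(0)}(\varphi)$ becomes $\varphi(1-|\cos\varphi|)/(4\pi)$. That convention is covered by Theorem~\ref{thm:sym} and by the Note in Section~\ref{sec:ring}.

\begin{definition}
A loss $\rho\ge0$ is of \emph{square type} if $\rho(\varphi)=F(1-\cos\varphi)$ for small $\varphi$, where $F$ is real analytic at $0$, $F(0)=0$ and $c_\rho=F'(0)>0$. We put $\lambda=F''(0)/F'(0)$.
\end{definition}

The losses $\varphi\sin\varphi$, $1-\cos\varphi$ and $\varphi^2$ are of square type, with $\lambda=-\frac13$, $0$ and $\frac13$. So is
\[
\rho_*(\varphi)=-\log\cos^2(\varphi/2),\qquad\text{with } F(s)=-\log(1-s/2)\text{ and }\lambda=\tfrac12 .
\]

An \emph{elliptical error} is $\epsilon=\sigma\Sigma^{1/2}Z$, where $\Sigma$ is positive definite and $Z$ has a rotation-invariant law on $\R^2$. We write $m_k=\Ex|Z|^k$ and assume $0<m_4<\infty$. A standard normal $Z$ gives the wrapped normal law on $\T$. In the complex coordinate $z=\Sigma^{-1/2}(\phi,\theta)^t\in\R^2=\mathbb C$, the error is a mixture of uniform laws on circles.

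Extend $\langle\cdot,\cdot\rangle$ complex bilinearly, and put
\[
E=\langle N_z,N_{\bar z}\rangle,\qquad Q=\langle N_z,N_z\rangle .
\]
The metric of the sphere pulls back to $Q\,dz^2+2E\,|dz|^2+\bar Q\,d\bar z^2$. The signed Jacobian $J$ of $N$ satisfies $J^2=4(E^2-|Q|^2)$.

The map $N$ is \emph{harmonic} if $N_{z\bar z}$ is parallel to $N$, that is, $N_{z\bar z}=-EN$. We call it \emph{conformal} if, possibly after a reflection of the sphere, its stereographic projection is meromorphic in $z$. Conformal maps are harmonic and have $Q=0$. We use the fact that smooth solutions of analytic elliptic systems, harmonic maps among them, are real analytic \citep{Morrey}.

\section{Mean Value Properties in the Literature}\label{sec:lit}

\textbf{Consistent losses:}
In Euclidean space the losses minimized by the mean are, under regularity conditions, the Bregman divergences \citep{BGW}. \citet{DFZ} relate such properties of a loss to the consistency of M-estimators in semi-parametric regression. On symmetric spaces, \citet{LJ} prove unbiasedness of Huber means for geodesically symmetric laws. In our problem the symmetry holds before the normal map is applied, so their hypothesis is not available.

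\medskip\noindent
\textbf{Centers of mass of maps:}
\citet{Willmore} studied the exact mean value property for real functions on curved domains, and \citet{Jost} developed the link between centers of mass and harmonic maps. The closest result to ours is Theorem~5.9 of \citet{GLM}. It says that a smooth map is harmonic if and only if its Riemannian center of mass over a ball of radius $\sigma$ lies within $O(\sigma^4)$ of its value at the center. Thus the role of harmonic maps at order $\sigma^2$ is known. We determine when the remainder vanishes, and we allow the loss to vary. \citet{DM} characterize holomorphic functions by mean value properties of another kind, in which the averaging depends on the direction.

\medskip\noindent
\textbf{Conformal barycenters:}
The loss $\rho_*$ is the diastasis of \citet{Calabi} on the sphere. \citet{JK}, following \citet{DE}, use its hyperbolic analogue to define a barycenter at which a M\"obius coordinate has mean zero. From that viewpoint, the sufficiency in Theorem~\ref{thm:class}(iii) is Gauss's mean value theorem. The new part is the necessity. Its proof uses the Hopf differential $Q$ and the sinh-Gordon equation, which are standard tools for surfaces of constant mean curvature \citep{Wente}.

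\section{Classification of the Unbiased Losses}\label{sec:class}

Throughout this section $U\subset\mathbb C$ is open and connected, and $N:U\to\Sp$ is smooth. We assume that the set $U_2=\{J\neq0\}$, where $N$ has rank two, is not empty. For a normal map, this means that the Gaussian curvature is not identically zero.

\subsection{Drift of the Loss}

For a square-type loss, the \emph{drift} at $a$ is the mean score under a uniform error on a small circle:
\[
D_\sigma(a)=\frac1{2\pi}\int_0^{2\pi}\frac{\partial}{\partial b}\,\rho\big(\varphi(a+\sigma e^{it},b)\big)\Big|_{b=a}\,dt ,
\]
where $\partial/\partial b$ is the Wirtinger derivative. We call the pair $(N,\rho)$ \emph{unbiased} if, at every $a$, the drift is zero for all small $\sigma$.

\begin{lemma}\label{lem:exp}
Locally uniformly in $a$, we have $D_\sigma=d_2\sigma^2+d_4\sigma^4+O(\sigma^6)$, where
\[
d_2=-c_\rho\langle N_{z\bar z},N_z\rangle=-\tfrac12c_\rho Q_{\bar z}.
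\]
If $N$ is harmonic, then
\begin{equation}\label{eq:d4}
d_4=-\frac{c_\rho}{4}\Big\{(2\lambda-1)EE_z+(3\lambda-1)QE_{\bar z}+\frac\lambda2\,\bar QQ_z\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $s(h)=\frac12|N(a+h)-N(a)|^2$ and $v(h)=\langle N(a+h),N_z(a)\rangle$. The drift is the mean over $|h|=\sigma$ of the smooth function
\[
-F'(s)v=-c_\rho(v+\lambda sv)+O(|h|^5).
\]
Averaging retains only the monomials $h^j\bar h^j$. Since $v(0)=0$ and $sv=O(|h|^3)$, we obtain the expansion and the value of $d_2$.

Now let $N_{z\bar z}=-EN$. The coefficient of $h^2\bar h^2$ in $v$ is
\[
-\tfrac14\langle(EN)_{z\bar z},N_z\rangle=-\tfrac14(EE_z+QE_{\bar z}).
\]
From $\langle N_{zz},N_z\rangle=\frac12Q_z$ and $\langle N_{zz},N_{\bar z}\rangle=E_z$, we get
\begin{align*}
v&=Qh+E\bar h+\tfrac14Q_zh^2+\tfrac12E_{\bar z}\bar h^2+O(|h|^3),\\
s&=\tfrac12Qh^2+Eh\bar h+\tfrac12\bar Q\bar h^2+\tfrac14Q_zh^3+\tfrac12E_zh^2\bar h
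+\tfrac12E_{\bar z}h\bar h^2+\tfrac14\overline{Q_z}\,\bar h^3+O(|h|^4).
\end{align*}
So the coefficient of $h^2\bar h^2$ in $sv$ is $\frac12EE_z+\frac34QE_{\bar z}+\frac18\bar QQ_z$. Combining the two coefficients gives Equation-\ref{eq:d4}.
\end{proof}

\begin{lemma}\label{lem:harm}
We have $d_2\equiv0$ if and only if $N$ is harmonic. In that case $Q$ is holomorphic. Where $Q\ne0$, define $u$ by $J=2|Q|\sinh u$, and take a local holomorphic coordinate $w=x+iy$ with $(w')^2=4Q$. Then $E=|Q|\cosh u$ and
\begin{equation}\label{eq:sinh}
u_{xx}+u_{yy}=-\sinh u .
\end{equation}
\end{lemma}

\begin{proof}
A harmonic map has $d_2\equiv0$. Conversely, let $d_2\equiv0$. Then $Q$ is holomorphic, and the real vector $N_{z\bar z}$ is orthogonal to the image of $dN$. Hence $N$ is harmonic on $U_2$.

If $Q\equiv0$, then $dN=0$ outside $U_2$. So $N$ is also harmonic on the interior of $U\setminus U_2$, and by continuity on $U$.

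Let $Q\not\equiv0$. The function $u$ is smooth on the connected set $\{Q\neq0\}$, and $E=|Q|\cosh u$ follows from the formula for $J^2$. The pulled-back metric is
\[
\cosh^2(u/2)\,dx^2+\sinh^2(u/2)\,dy^2 .
\]
Where $u\ne0$ its curvature is $-(u_{xx}+u_{yy})/\sinh u$, and this must equal one. Equation-\ref{eq:sinh} also holds in the interior of $\{u=0\}$, so it holds everywhere by continuity. Therefore $u$ is real analytic. As $u\not\equiv0$, the set $U_2$ is dense, and $N$ is harmonic on $U$.
\end{proof}

\subsection{Elliptical Errors}

Equation-\ref{eq:d4} contains the free constant $\lambda$ and the free holomorphic function $Q$. The next lemma shows that no choice of them removes the fourth-order drift unless $Q\equiv0$.

\begin{lemma}\label{lem:key}
If $N$ is harmonic and $Q\not\equiv0$, then $d_4\not\equiv0$ for every $\lambda\in\R$.
\end{lemma}

\begin{proof}
Suppose $d_4\equiv0$. We work in the coordinate $w$ on a disc where $Q\ne0$ and $u\ne0$, and shrink the disc when needed. Put
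\[
C=\cosh u,\quad W=C^2-1,\quad P=C_x^2+C_y^2,\quad \Lambda=\log|Q|,\quad p=2\lambda-1,\quad q=3\lambda-1 .
\]
The function $\Lambda$ is harmonic. By Equation-\ref{eq:sinh},
\begin{equation}\label{eq:C1}
C_{xx}+C_{yy}=CP/W-W .
\end{equation}
In particular, $C$ is not constant on any disc. So a rational relation satisfied by $C$ on a disc is an identity of rational functions, and we may examine it at $C=1$ or $C=\infty$.

We have $E_z=|Q|(C\Lambda_z+C_z)$, $\bar QQ_z=2|Q|^2\Lambda_z$ and $Q\,\overline{w'}=|Q|\,w'$. Hence $d_4=0$ reads
\[
pC(C\Lambda_w+C_w)+q(C\Lambda_{\bar w}+C_{\bar w})+\lambda\Lambda_w=0 .
\]
Since $q=p+\lambda$, its real and imaginary parts give
\begin{equation}\label{eq:AB}
\Lambda_x=-AC_x,\quad \Lambda_y=-BC_y,\qquad
A=\frac{pC+q}{(C+1)(pC+\lambda)},\quad B=\frac{pC-q}{(C-1)(pC-\lambda)} .
\end{equation}
From now on a prime denotes $d/dC$. Define
\[
\alpha=A'+\frac{AC}{W},\qquad \beta=B'+\frac{BC}{W},\qquad
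\delta=A-B=\frac{2\lambda q}{W(p^2C^2-\lambda^2)} .
\]
For every $\lambda$, both $A$ and $B$ equal $C^{-1}+O(C^{-2})$ at infinity, so $\alpha$ and $\beta$ are $O(C^{-3})$. The equations $\Lambda_{xx}+\Lambda_{yy}=0$ and $\Lambda_{xy}=\Lambda_{yx}$ become
\begin{gather}
AC_{xx}+BC_{yy}+A'C_x^2+B'C_y^2=0,\label{eq:C2}\\
(\delta C_x)_y=(\delta C_y)_x=0.\label{eq:C3}
\end{gather}

\emph{Case 1: $C_x$ or $C_y$ vanishes on a disc.}
Suppose $C_y\equiv0$. Equations \ref{eq:C1} and \ref{eq:C2} give $\alpha P=AW$. Also $\Lambda_y=0$, so $\Lambda_x^2=A^2P$ is a constant $c$. Thus $c\alpha=A^3W$. At infinity the left side is $O(C^{-3})$ and the right side is asymptotic to $C^{-1}$, a contradiction. If $C_x\equiv0$, use $B,\beta$ in place of $A,\alpha$. We may now assume $C_xC_y\neq0$ on the disc.

\emph{Case 2: $\lambda q=0$.}
Here $A=B$, and Equations \ref{eq:C1} and \ref{eq:C2} again give $\alpha P=AW$. If $\lambda=\frac13$, then $A=C/W$ and $\alpha=-W^{-2}$. This gives $P=-CW^2<0$, which is impossible.

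If $\lambda=0$, then $A=1/C$, $\alpha=1/(C^2W)$ and $P=CW^2$. By Equation-\ref{eq:AB}, $\log C$ is harmonic. So the logarithm of $|\nabla\log C|^2=W^2/C$ is harmonic, and therefore $\log W$ is harmonic. But $\log W$, as a function of $\log C$, has second derivative $-4C^2/W^2$. Its Laplacian is thus $-4C\ne0$, a contradiction.

\emph{Case 3: $\lambda q\ne0$.}
By Equation-\ref{eq:C3}, $S_1=(\delta C_x)_x$ depends only on $x$, and $S_2=(\delta C_y)_y$ depends only on $y$. Solving Equations \ref{eq:C1} and \ref{eq:C2} for $C_{xx}$ and $C_{yy}$ gives
\begin{equation}\label{eq:S}
S_1=BW-\beta P,\qquad S_2=\alpha P-AW .
\end{equation}
Differentiating $\delta^2P=(\delta C_x)^2+(\delta C_y)^2$ gives
\begin{equation}\label{eq:P}
\delta P_x=2C_x(S_1-\delta'P),\qquad \delta P_y=2C_y(S_2-\delta'P).
\end{equation}
After division by $C_x$, the equation $(S_2)_x=0$ therefore becomes
\begin{equation}\label{eq:lin}
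\big\{\alpha'-2\alpha(\beta+\delta')/\delta\big\}\,P=(AW)'-2\alpha WB/\delta .
\end{equation}

We examine the right side at $C=1$. There the denominator of $A$ equals $2q\neq0$, and the numerator of $B$ equals $-\lambda\ne0$. Hence
\[
A\sim A_0(C-1)^l,\qquad B\sim B_0(C-1)^{-j},\qquad A_0B_0\ne0,
\]
for integers $l\ge0$ and $j\ge1$. It follows that $B/\delta\to-1$, that $(AW)'\sim(2l+2)A_0(C-1)^l$, and that $\alpha W\sim(2l+1)A_0(C-1)^l$. The right side of Equation-\ref{eq:lin} is thus asymptotic to $(6l+4)A_0(C-1)^l$, and is a nonzero rational function. So the coefficient of $P$ is also nonzero, and $P$ is a function of $C$ on a smaller disc.

Now $P_x/C_x=P_y/C_y$, and Equation-\ref{eq:P} gives $S_1=S_2$. Their common value is a constant $c$. Eliminating $P$ from Equation-\ref{eq:S} yields
\[
c(\alpha+\beta)=W(A'B-AB').
\]
At $C=1$ the right side has a pole of order at most $j$, and $\alpha$ has at most a simple pole. However, $\beta\sim(\frac12-j)B_0(C-1)^{-j-1}$. Hence $c=0$, and $B/A$ is constant. This is impossible, because $B$ has a pole at $C=1$ and $A$ does not.
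\end{proof}

\begin{theorem}\label{thm:class}
Let $N:U\to\Sp$ be smooth and of rank two somewhere, and let $\rho$ be of square type.
\begin{enumerate}
\item[(i)] $D_\sigma=o(\sigma^2)$ at every point if and only if $N$ is harmonic.
\item[(ii)] $D_\sigma=o(\sigma^4)$ at every point if and only if $N$ is conformal and $\lambda=\frac12$.
\item[(iii)] $(N,\rho)$ is unbiased if and only if $N$ is conformal and $\rho$ is a multiple of $\rho_*$ near zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:harm}.

For (ii), let $d_2\equiv d_4\equiv0$. By Lemmas~\ref{lem:harm} and \ref{lem:key}, $N$ is harmonic and $Q\equiv0$. So $N$ is conformal on a disc in $U_2$, and by analyticity on $U$. For any conformal map,
\[
d_4=-\tfrac14c_\rho(2\lambda-1)EE_z .
\]
The metric $2E|dz|^2$ has curvature one on $U_2$, so $EE_z\not\equiv0$. Hence $d_4\equiv0$ exactly when $\lambda=\frac12$.

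For (iii), part (ii) allows us to assume that $N$ is conformal. Fix $a$, and let $\zeta(h)=c_1h+c_2h^2+\cdots$ be a holomorphic stereographic coordinate of $N(a+h)$, centered at $N(a)$. With $s$ and $v$ as in Lemma~\ref{lem:exp},
\[
s=\frac{2|\zeta|^2}{1+|\zeta|^2},\qquad v=\frac{2c_1\bar\zeta}{1+|\zeta|^2},\qquad E_z(a)=4\bar c_1c_2 .
\]
Define $G$ by $G(|\zeta|^2)=(2-s)F'(s)$. Then $D_\sigma(a)$ is the mean of $-c_1G(|\zeta|^2)\bar\zeta$ over $|h|=\sigma$. The function $G$ is constant exactly when $\rho$ is a multiple of $\rho_*$ near zero. In that case the drift vanishes, because $\zeta$ has mean zero.

Otherwise $G(t)=G_0+G_jt^j+O(t^{j+1})$ for some $j\ge1$ and $G_j\ne0$. The term $G_0$ contributes nothing. Averaging $\zeta^j\bar\zeta^{\,j+1}$ gives
\[
D_\sigma(a)=-jG_j|c_1|^{2j}\,\bar c_1c_2\,\sigma^{2j+2}+O(\sigma^{2j+3}).
\]
At a point where $E_z\neq0$, this is nonzero for all small $\sigma$.
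\end{proof}

\noindent\textbf{Note:}
\begin{itemize}
\item Let $N$ be the normal map of a non-flat surface for which $z$ is an isothermal coordinate. Then $N$ is harmonic if and only if the mean curvature is constant \citep{RV}. Also, $Q$ is twice the mean curvature times the $dz^2$ coefficient of the second fundamental form. So the surface admits an unbiased square-type loss if and only if it is minimal or part of a round sphere.
\item The Riemannian center of mass has $\rho=\varphi^2$ and $\lambda=\frac13$. For harmonic $N$, part (ii) shows that the analytic function $d_4$ is nonzero on a dense open set. At a point $a$ of this set, average the squared distance to $N$ over the disc of radius $\sigma$. The gradient of this average at $N(a)$ has norm at least a positive multiple of $\sigma^4$, and its Hessian is bounded near $N(a)$. So the center of mass is displaced by at least a positive multiple of $\sigma^4$, and the bound of \citet{GLM} is attained.
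\end{itemize}

\subsection{Symmetric Errors}

Symmetric errors are mixtures of the two-point laws on $\{h,-h\}$. For this larger class of errors, the loss need not be of square type.

\begin{theorem}\label{thm:sym}
Let $\rho$ have a continuous positive derivative on some interval $(0,\varphi_0)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every compact $K\subset U_2$ there is $h_0>0$ such that, for $a\in K$ and $0<|h|<h_0$, the function $b\mapsto\rho(\varphi(a+h,b))+\rho(\varphi(a-h,b))$ is stationary at $b=a$.
\item[(ii)] The derivative $\rho'$ is constant near zero, and $N$ is gnomonic. That is, $N=V/|V|$, where $V(z_1+iz_2)=M(z_1,z_2,1)^t$ for an invertible matrix $M$.
\end{enumerate}
In particular, (i) fails for the normal map of every immersed torus.
\end{theorem}

\begin{proof}
Let $\varphi_\pm=\varphi(a\pm h,a)$, and let $e_\pm$ be the unit tangent vectors at $N(a)$ pointing to $N(a\pm h)$. Stationarity means $\rho'(\varphi_+)e_++\rho'(\varphi_-)e_-=0$. Equivalently,
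\begin{equation}\label{eq:two}
e_+=-e_-\qquad\text{and}\qquad\rho'(\varphi_+)=\rho'(\varphi_-).
\end{equation}
A gnomonic map sends lines monotonically into great circles, so (ii) implies (i).

Assume (i). Then $\det(N(a-th),N(a),N(a+th))=0$ for small $t$. The term in $t^3$ gives $\det(N,\partial_hN,\partial_h^2N)=0$ for every $h$. We now follow the classical proof that line-preserving maps are projective. On a component of $U_2$ put $V=|J|^{-1/3}N$, so that
\[
\det(V,V_1,V_2)=\pm1,\qquad \det(V,\partial_hV,\partial_h^2V)=0,
\]
where subscripts on $V$ denote derivatives. Write $V_{jk}=\Gamma^1_{jk}V_1+\Gamma^2_{jk}V_2+\mu_{jk}V$. The two identities give, respectively,
\[
\Gamma^1_{11}+\Gamma^2_{12}=\Gamma^1_{12}+\Gamma^2_{22}=0
\quad\text{and}\quad
\Gamma^2_{11}=\Gamma^1_{22}=\Gamma^1_{11}-2\Gamma^2_{12}=\Gamma^2_{22}-2\Gamma^1_{12}=0 .
\]
So every $\Gamma$ vanishes. Then $V_{112}=V_{121}$ and $V_{221}=V_{212}$ force every $\mu_{jk}$ to vanish, and $V$ is affine. Since $|J|=|V|^{-3}$ cannot tend to zero at a point of $U$, the component is all of $U$.

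Along a line, $N$ traces a great circle at angle $\arctan t$, for a suitable affine parameter $t$. For a step $h>0$ in that parameter, $\cot\varphi_\pm=(1+t^2)/h\pm t$. So $(t,h)\mapsto(\varphi_+,\varphi_-)$ is a local diffeomorphism. By Equation-\ref{eq:two}, $\rho'$ is locally constant at every value of $\varphi_+$, and these values include an interval $(0,\varphi_1)$. This proves (ii).

Finally, a closed surface has positive curvature at a point farthest from the origin, so $U_2\ne\emptyset$. Its normal map, lifted to the plane, is periodic, whereas a gnomonic map is injective.
\end{proof}

\section{Loss Function and Estimation}\label{sec:est}

\subsection{The Regression Model}

For covariate angles $(t_1,t_2)\in[0,2\pi)^2$, put $\tau=e^{i(\eta t_1-t_2)}$. The regression curve of \citet{BB} can be written as
\[
g(t;\xi)=\Big(\phi_0+\arg\frac{\tau+\beta_1}{1+\bar\beta_1\tau},\ \ \theta_0+\arg\frac{\bar\tau+\gamma_1}{1+\bar\gamma_1\bar\tau}\Big),
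\qquad \xi=(\phi_0,\theta_0,\beta_1,\gamma_1,\eta),
\]
where $|\beta_1|,|\gamma_1|\ne1$. We observe independent copies of $(T,Y)$, where $Y=g(T;\xi_0)+\epsilon\pmod{2\pi}$. The covariate $T$ has any fixed law, and $\epsilon$ is an elliptical error independent of $T$.

The estimator $\hat\xi_n$ minimizes the average loss over a compact set $\Xi$ that has $\xi_0$ in its interior. Let $M_\sigma$ be the set of minimizers in $\Xi$ of the risk $\mathcal R_\sigma(\xi)=\Ex L(Y,g(T;\xi))$.

Below, $g$ and its derivative $\dot g$ in $\xi$ are evaluated at $(T;\xi_0)$. We call the design \emph{regular} if $\Ex[\dot g^t\dot g]$ is nonsingular and no other $\xi\in\Xi$ has $g(T;\xi)=g$ almost surely. Let $k=4$ if $N$ is harmonic, and $k=2$ otherwise. Let $\mathbf d_k\in\R^2$ be $d_k$ rewritten as a gradient in $(\phi,\theta)$, and put
\[
\Psi(\xi_0)=m_k\,\Ex[\dot g^t\,\mathbf d_k(g)],\qquad
H=\Ex\big[\dot g^t\{\nabla^2\ell(0)+c_\rho\,dN(g)^tdN(g)\}\,\dot g\big].
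\]

\begin{lemma}\label{lem:stat}
Let $\rho$ be of square type and Lipschitz on $[0,\pi]$. Then $\operatorname{dist}(\hat\xi_n,M_\sigma)\to0$ almost surely. If $\Psi(\xi_0)\ne0$, then $\xi_0\notin M_\sigma$ for all small $\sigma>0$. If the design is regular, then uniformly over $\xi\in M_\sigma$,
\begin{equation}\label{eq:bias}
\xi=\xi_0-\sigma^kH^{-1}\Psi(\xi_0)+o(\sigma^k).
\end{equation}
\end{lemma}

\begin{proof}
The loss is bounded and continuous in $\xi$, so the first claim follows from the uniform law of large numbers.

Fix a small $\varepsilon_0>0$, and split $\mathcal R_\sigma=\mathcal R^{\rm in}+\mathcal R^{\rm out}$ according to whether $\sigma|Z|\le\varepsilon_0$. The Lipschitz constant of $\mathcal R^{\rm out}$ is $O(\Pr(\sigma|Z|>\varepsilon_0))=o(\sigma^4)$. On a fixed neighbourhood of $\xi_0$ the function $\mathcal R^{\rm in}$ is smooth. So any minimizer of $\mathcal R_\sigma$ in this neighbourhood has $|\nabla\mathcal R^{\rm in}|=o(\sigma^4)$.

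At $\xi_0$ the even function $\ell$ contributes nothing to the gradient. Conditioning on $|Z|$, and using Lemmas~\ref{lem:exp} and \ref{lem:harm} with dominated convergence, we get
\[
\nabla\mathcal R^{\rm in}(\xi_0)=\sigma^k\Psi(\xi_0)+o(\sigma^k).
\]
This proves the second claim.

For a regular design, $\mathcal R_\sigma$ converges uniformly as $\sigma\to0$ to a nonnegative function that vanishes only at $\xi_0$. So $M_\sigma$ shrinks to $\xi_0$. As $(\sigma,\xi)\to(0,\xi_0)$, the Hessian of $\mathcal R^{\rm in}$ tends to the positive definite matrix $H$. Hence $\{H+o(1)\}(\xi-\xi_0)=-\sigma^k\Psi(\xi_0)+o(\sigma^k)$ on $M_\sigma$.
\end{proof}

\subsection{Inconsistency on Every Closed Torus}

\begin{theorem}\label{thm:torus}
Let $X:\T\to\R^3$ be any smooth immersion, and let $\rho$ be any Lipschitz loss of square type. Let $\Sigma$ and the laws of $Z$ and $T$ be as above.
\begin{enumerate}
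\item[(i)] The open set $\mathcal O=\{\xi_0:\Psi(\xi_0)\ne0\}$ is not empty. For $\xi_0\in\mathcal O$ and all small $\sigma>0$, almost surely $\liminf_n|\hat\xi_n-\xi_0|>0$. For a regular design, the limiting bias then has exact order $\sigma^4$ if $N$ is harmonic, and $\sigma^2$ otherwise.
\item[(ii)] If $X$ is real analytic, then $\mathcal O$ has full measure. If also the errors are wrapped normal, then at each $\xi_0\in\mathcal O$ the estimator is inconsistent for all but finitely many $\sigma\in(0,\infty)$.
\item[(iii)] For every diagonal $\Sigma$, the order $\sigma^4$ is attained by a reparametrized ring torus.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The Gaussian curvature is positive somewhere, and its integral is zero by the Gauss--Bonnet theorem. So $J$ takes both signs, and $N$ is not conformal. Theorem~\ref{thm:class}, applied to the lift of $N$ to the plane, gives a point $a$ with $\mathbf d_k(a)\ne0$.

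The first two components of $\Psi$ form the vector $m_k\Ex\,\mathbf d_k(g)$. Fix $\eta$, and choose unit complex numbers $\beta_*,\gamma_*$ with $\Pr(\tau=-\beta_*)=\Pr(\bar\tau=-\gamma_*)=0$. Let $\beta_1\to\beta_*$ and $\gamma_1\to\gamma_*$, each from either side of the unit circle. Then $g\to(\phi_0+\arg\beta_*,\ \theta_0+\arg\gamma_*)$ almost surely. Choose $\phi_0,\theta_0$ so that this limit is $a$. Then $\Ex\,\mathbf d_k(g)\to\mathbf d_k(a)\ne0$. So $\mathcal O$ meets every component of the parameter space. The other claims follow from Lemma~\ref{lem:stat}.

(ii) Now $\mathbf d_k$ is real analytic, and so is $\Psi$. Since $\Psi$ does not vanish identically on any component, its zero set is null.

Also, $J\ne0$ almost everywhere, so preimages of null sets under $N$ are null. Hence, for each $a$, the Lipschitz function $L(y,\cdot)$ is differentiable at $a$ for almost every $y$. Let $p_\sigma$ be the wrapped normal density. By dominated convergence there is a bounded vector-valued function $\chi$, not depending on $\sigma$, such that
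\[
\nabla\mathcal R_\sigma(\xi_0)=\int_{\T}\chi\,p_\sigma=\sum_{j\in\mathbb Z^2}\hat\chi(j)\exp(-\sigma^2j^t\Sigma j/2).
\]
Take a coordinate in which $\Psi(\xi_0)$ is nonzero. That coordinate of the series is analytic in $\sigma>0$. It is nonzero for small $\sigma$, by the proof of Lemma~\ref{lem:stat}. It is nonzero for large $\sigma$, because the first nonzero term dominates once equal exponents are collected. So it has finitely many zeros, and $\xi_0\notin M_\sigma$ for every other $\sigma$.

(iii) Replace $\theta$ by $\vartheta(\theta)$ in the ring torus. By Equation-\ref{eq:ring}, the part of $\Sigma_{11}N_{\phi\phi}+\Sigma_{22}N_{\theta\theta}$ orthogonal to $N$ has length $|\Sigma_{11}\sin\vartheta\cos\vartheta+\Sigma_{22}\vartheta''|$. This vanishes if
\[
\vartheta'=\{\omega+(\Sigma_{11}/\Sigma_{22})\cos^2\vartheta\}^{1/2},\qquad\omega>0 .
\]
The time in which $\vartheta$ gains $2\pi$ decreases continuously from $\infty$ to $0$ as $\omega$ increases. For one $\omega$ it equals $2\pi$. Then $\vartheta$ is a diffeomorphism of the circle, and $N$ is harmonic.
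\end{proof}

\subsubsection{Bias on the Ring Torus}\label{sec:ring}

For the map in Equation-\ref{eq:ring}, the only nonzero inner products of a second derivative with a first derivative are
\[
\langle N_{\phi\phi},N_\theta\rangle=-\langle N_{\phi\theta},N_\phi\rangle=\sin\theta\cos\theta .
\]
Lemma~\ref{lem:exp} therefore gives
\[
m_2\sigma^2\,\mathbf d_2=\tfrac14c_\rho\sin2\theta\,\big(2\operatorname{Cov}(\epsilon_1,\epsilon_2),\ -\operatorname{Var}(\epsilon_1)\big)^t .
\]
So $k=2$ for every $\Sigma$. The proof of Lemma~\ref{lem:stat} also applies to the location model $g\equiv(\phi_0,\theta_0)$. With the loss in Equation-\ref{eq:BB}, the limiting bias of the vertical angle in that model is
\begin{equation}\label{eq:ringbias}
\frac{\pi\operatorname{Var}(\epsilon_1)}{4(1+\pi+r/R)}\,\sin2\theta_0+o(\sigma^2).
\end{equation}
Thus noise in the \emph{horizontal} angle pulls the estimate of the \emph{vertical} angle towards $\pm\pi/2$, even when the two errors are independent. For $\operatorname{Var}(\epsilon_1)=\frac13$, $r/R=\frac12$ and $\theta_0=\pi/4$, the leading term is about $3.2^\circ$.

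\medskip\noindent
\textbf{Note:} The convention $\rho=\varphi(1-|\cos\varphi|)/(4\pi)$ has the same defect. Near the diagonal, its score in $\theta$ is $-c\,s^{1/2}v\,\{1+O(s)\}$, where $c>0$, $s=1-\cos\varphi$ and $v=\langle N(a+\epsilon),N_\theta(a)\rangle$. With $s_0=(\epsilon_2^2+\epsilon_1^2\cos^2\theta)/2$, we have
\[
s=s_0-\tfrac14\epsilon_1^2\epsilon_2\sin2\theta+O(|\epsilon|^4),\qquad
v=\epsilon_2+\tfrac14\epsilon_1^2\sin2\theta+O(|\epsilon|^3).
\]
When $\cos\theta\ne0$, the part of $s^{1/2}v$ that is even in $\epsilon$ equals
\[
\tfrac14\sin\theta\cos^3\theta\;\epsilon_1^4\,s_0^{-1/2}+O(|\epsilon|^4).
\]
It is zero when $\cos\theta=0$. It is $O(|\epsilon|^3)$ uniformly in $\theta$, because $(2s)^{1/2}=|N(a+\epsilon)-N(a)|$. So the truncated mean score, divided by $\sigma^3$, converges boundedly to a continuous function with the sign of $-\sin2\theta$. The argument for Theorem~\ref{thm:torus}(i) then gives inconsistency for small $\sigma$, on a nonempty open set of parameters.

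\subsection{Proposed Loss Function}

Theorem~\ref{thm:class} also tells us which maps $\T\to\Sp$ do work. They are the elliptic functions for the lattice $2\pi\Sigma^{-1/2}\mathbb Z^2$. For a nonconstant elliptic function $f$, regarded as a map to the sphere, the loss $\rho_*$ is
\[
L_f(y,a)=\log\frac{(1+|f(y)|^2)(1+|f(a)|^2)}{|1+\overline{f(a)}f(y)|^2}\in[0,\infty].
\]
Choose $r_f>0$ so that $\varphi(a+h,a)<\pi/2$ for all $a$ and all $|h|\le r_f$. Let $\wp$ be the Weierstrass function, and take $z_0$ with $2z_0$ outside the lattice. Put $f_1=\wp$ and $f_2=\wp(\cdot-z_0)$.

\begin{theorem}\label{thm:ell}
Let $Y=\mu+\epsilon$, where $\epsilon$ is elliptical and $\sigma|Z|\le r_f$ almost surely. Then the minimizers of $a\mapsto\Ex L_f(Y,a)$ are exactly the points with $f(a)=f(\mu)$. Moreover,
\begin{equation}\label{eq:pyth}
\Ex L_f(Y,a)=\Ex L_f(Y,\mu)+L_f(\mu,a)\qquad\text{whenever }\varphi(\mu,a)\le\pi/2 .
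\end{equation}
Suppose the design is regular and $\sigma|Z|\le\min(r_{f_1},r_{f_2})$ almost surely. Then the estimator based on $L_{f_1}+L_{f_2}$ is consistent, and $\sqrt n(\hat\xi_n-\xi_0)$ has a centered normal limit.
\end{theorem}

\begin{proof}
Rotate the sphere so that $f(\mu)=0$. Then $f$ is holomorphic with $|f|<1$ on the closed disc of radius $r_f$ about $\mu$. Hence $\Ex f(Y)=0$ and $\nu=\Ex|f(Y)|^2<1$. For finite $b=f(a)$,
\[
\Ex L_f(Y,a)-\Ex L_f(Y,\mu)=\log(1+|b|^2)-\Ex\log|1+\bar bf(Y)|^2 .
\]
If $|b|\le1$, the last integrand is harmonic on the disc and vanishes at its center. This proves Equation-\ref{eq:pyth}. For any finite $b$, Jensen's inequality bounds the last expectation above by $\log(1+\nu|b|^2)$. So the difference is positive for $b\neq0$. For $b=\infty$ it equals $-\Ex\log|f(Y)|^2>0$.

The function $f_1$ identifies $\mu$ only with $-\mu$, and $f_2$ identifies it only with $2z_0-\mu$. Their critical points are given by $2z\equiv0$ and $2z\equiv2z_0$ respectively. So $(f_1,f_2)$ is an injective immersion, and $\xi_0$ is the unique minimizer of the regression risk. The loss is nonnegative and lower semicontinuous, and the risk at $\xi_0$ is finite. Wald's theorem \citep[Theorem~5.14]{vdV} now gives consistency.

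For $\xi$ near $\xi_0$ the deflections stay away from $\pi$, so the loss is smooth with bounded derivatives. By Equation-\ref{eq:pyth}, the immersion property and regularity of the design, the risk has a positive definite Hessian at $\xi_0$. Asymptotic normality follows from \citet[Theorem~5.23]{vdV}.
\end{proof}

\subsection{Comparison}

Table-\ref{tab} collects the results. Among closed tori on which $z$ is isothermal, the order $\sigma^4$ occurs exactly for constant mean curvature. Such tori exist for suitable $\Sigma$ \citep{Wente}, but none is embedded \citep{Alexandrov}.

An exactly unbiased torus exists if we allow punctures. The minimal surface of \citet{Costa} is conformally a square torus with three points removed, and its normal map is a constant multiple of $1/\wp'$. For $\Sigma=I$, the loss $\rho_*$ on its normals is therefore one of the losses $L_f$.

\begin{table}[h]
\centering
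\begin{tabular}{lll}
\toprule
Surface & Deflection loss & Drift\\
\midrule
Ring torus, usual angles & any square type & order $\sigma^2$\\
Ring torus of Theorem~\ref{thm:torus}(iii) & any square type & order $\sigma^4$\\
Wente torus & any square type & order $\sigma^4$\\
Costa surface & $\varphi\sin\varphi$, $1-\cos\varphi$ or $\varphi^2$ & order $\sigma^4$\\
Costa surface & $-\log\cos^2(\varphi/2)$ & zero for small $\sigma$\\
\bottomrule
\end{tabular}
\caption{Exact order of $\sup_a|D_\sigma(a)|$. In the last three rows $z$ is isothermal.}
\label{tab}
\end{table}

\section{Discussion and Conclusion}\label{sec:con}

A square-type penalty on normals is unbiased only for a conformal normal map, and then only for one loss. The curvature of a closed torus changes sign, so its normal map is never conformal. The bias in Equation-\ref{eq:ringbias} therefore cannot be removed by changing the radii, the shape of the torus or the square-type loss. A harmonic normal map reduces it to order $\sigma^4$, and no immersed torus does better.

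These results concern the second component of the loss. They do not affect the M\"obius regression curve, and the first component has no drift under small symmetric errors. The simplest remedy in practice is thus to use the first component alone. Theorem~\ref{thm:ell} shows that a deflection loss can also be consistent. It requires bounded errors and knowledge of $\Sigma$ up to scale, and we make no claim about its efficiency. Under elliptical errors we have classified only square-type losses. The corresponding question for $\varphi^p$ with $p\ne2$ is left open.

\end{document}
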